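\documentclass[onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gv}[1]{[#1]_q}
\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\title{The Coverage Depth Problem in DNA Data Storage\\ with a Bounded Number of Distinct Strands}
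\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DNA sequencer returns strands at random, and a linearly encoded message is recovered once the sampled columns of the generator matrix span $\Fq^k$. For noiseless reads from one container, Kong, Elishco, Wang, and Duman showed that the uniform law on all $\gv{k}=(q^k-1)/(q-1)$ projective points uniquely minimizes the expected number of reads. We extend this theorem to pools with fewer distinct strands, and from the mean to the whole distribution. For every prime power $q$, every $k\ge2$, and every $0\le m<k$, we consider all sampling laws supported on at most $\gv{k}-\gv{m}$ points. Among them, the uniformly sampled MacDonald code is, up to equivalence, the unique maximizer of the probability of recovery within $T$ reads, for each $T\ge k$. Under uniform sampling, we also determine the unique linear code of minimum coverage depth at every length $a\gv{k}-\gv{m}$ with $a\ge1$, both for dimension $k$ and for redundancy $k$. As a further consequence, Bose--Burton geometries have the most bases among $\Fq$-representable matroids of their size and rank. This proves the representable case, and hence the whole binary case, of a conjecture of van der Pol, Walsh, and Wigal.
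\end{abstract}

\section{Introduction}\label{sec:intro}

A DNA storage system keeps a file as a pool of short synthetic strands, each present in many copies. The file is read back by a sequencer, which cannot be asked for a particular strand. It picks molecules at random, so some reads repeat information that is already known. The cost of retrieval is governed by the number of reads taken before decoding becomes possible.

Bar-Lev \emph{et al.}~\cite{BSGY25} formalized this as the \emph{coverage depth problem}. The message is encoded by an $[n,k]_q$ linear code, each strand is identified with a column of a generator matrix, and columns are drawn with replacement until they span $\Fq^k$. Under uniform sampling, MDS codes minimize the expected number of draws. Over a fixed field they exist only for few parameters, and Bertuzzo, Ravagnani, and Yaakobi~\cite[Problem~B]{BRY26} asked for the optimal codes in general.

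\subsection{Related Work}

Kong, Elishco, Wang, and Duman~\cite[Theorem~IV.3]{KEWD26} proved that the uniform law is the unique minimizer of the expected recovery time among all laws on the projective space $\mathrm{PG}(k-1,q)$. This established the optimality of the simplex code, conjectured in~\cite{BRY26}. Gross \emph{et al.}~\cite{GGBYR26} obtained the same result independently. They also proved that first-order Reed--Muller codes and Hamming codes minimize the expectation among linear codes with their parameters. Kova\v{c}evi\'c~\cite[Theorem~5.1]{Kov26} showed that uniform sampling from a transitive matroid maximizes every upper tail of the sampled rank. In particular, the simplex code is optimal for each fixed number of reads.

Recovery from exactly $k$ reads is a question about counting bases. Ellis, Ivan, and Leader~\cite{EIL25} asked which subsets of $\Fq^k$ of a given size contain the most bases. They settled the size $q^{k-1}$, where affine hyperplanes are extremal. Van der Pol, Walsh, and Wigal~\cite[Section~7.3]{PWW25} conjectured that the complement of a flat in $\mathrm{PG}(k-1,q)$, called a Bose--Burton geometry~\cite{BB66}, has the most bases among all matroids of its size and rank with no $U_{2,q+2}$-minor.

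\subsection{Recovery from a Bounded Number of Distinct Strands}

The simplex code uses all $\gv{k}$ projective points. Since every distinct strand has to be synthesized, it is natural to limit their number while leaving their concentrations free. We consider a budget of $\gv{k}-\gv{m}$ points, where $0\le m<k$. One way to meet it is to discard the points of an $m$-dimensional subspace, which gives the MacDonald code~\cite{Mac60}.

The two ends of this family, $m=0$ and $m=k-1$, are the simplex code and the first-order Reed--Muller code. The second is handled in~\cite{EIL25,GGBYR26} by taking the quotient by the first read, after which its columns are uniformly distributed. For $0<m<k-1$ the quotient is still nonuniform, so the bound given by the simplex code is no longer tight. Our task is to find a constraint that survives repeated quotients.

\subsection{Main Contributions}

All results concern linear codes and noiseless reads from a single container. They hold for every prime power $q$, every $k\ge2$, and every $0\le m<k$. Uniqueness is meant up to equivalence.

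\begin{itemize}
\item Among all laws supported on at most $\gv{k}-\gv{m}$ projective points, the law of the MacDonald code uniquely maximizes the probability of recovery within $T$ reads, for each $T\ge k$ (Theorem~\ref{thm:main}). The comparison includes shorter codes and arbitrary strand concentrations. Taking $m=0$ and summing over $T$ returns~\cite[Theorem~IV.3]{KEWD26}.

\item Let $n=a\gv{k}-\gv{m}$ with $a\ge1$. Appending $a-1$ copies of the simplex code to the MacDonald code gives the unique $[n,k]_q$ code of minimum coverage depth under uniform sampling. We give this minimum in closed form. The same code is the best $[n,k]_q$ code on the erasure channel, at every erasure probability (Theorem~\ref{thm:replicated}).

\item This code also maximizes the number of independent column sets of every size. Hence the conjecture of~\cite{PWW25} holds for $\Fq$-representable matroids, and holds in full for $q=2$ (Corollary~\ref{cor:bases}).

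\item For $n>k$, its dual has the stochastically smallest recovery time among all $[n,n-k]_q$ codes under uniform sampling (Theorem~\ref{thm:dual}). The case $a=1$, $m=0$ is the Hamming code, treated in~\cite{GGBYR26}.
\end{itemize}

We borrow two ideas: induction through quotients of weighted families, as in~\cite{EIL25}, and averaging a log-concave polynomial over a group, as in~\cite{Kov26,GGBYR26}. To these we add a constraint on rounded weights that passes to quotients (Definition~\ref{def:admissible}), and an inequality that controls the vectors of unusually small weight which quotients create (Lemma~\ref{lem:light}).

\subsection{Organization}

Section~\ref{sec:setting} states the problem and develops inequalities for general laws. Section~\ref{sec:macdonald} proves the main theorem. Section~\ref{sec:longer} treats longer codes and dual codes, and Section~\ref{sec:conclusion} lists open problems. One technical estimate is proved in Appendix~\ref{app:step}.

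\section{Problem Setting and General Results}\label{sec:setting}

\subsection{Coverage Depth under a Support Constraint}

Fix a prime power $q$ and an integer $k\ge2$. Write $\gv{j}=(q^j-1)/(q-1)$, let $\qbin{j}{i}$ be the Gaussian binomial coefficient, and let $\PP$ be the set of one-dimensional subspaces of $\Fq^k$. For a probability law $\pi$ on $\PP$, let $\tau_\pi$ be the number of independent samples from $\pi$ needed to span $\Fq^k$, and put
\[
E(\pi)\triangleq\E[\tau_\pi]=\sum_{T\ge0}\bigl(1-\Pr(\tau_\pi\le T)\bigr).
\]
This value may be infinite. For a linear code $\cC$, let $\tau(\cC)$ be the number of uniform draws from the columns of a generator matrix needed to reach full rank. The \emph{coverage depth} of $\cC$ is $\E[\cC]\triangleq\E[\tau(\cC)]$. Two codes are \emph{equivalent} if they differ by permuting and rescaling coordinates.

\begin{problem}\label{prob:support}
Given $n$ and $T$, maximize $\Pr(\tau_\pi\le T)$ over all laws $\pi$ on $\PP$ whose support has at most $n$ points.
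\end{problem}

\begin{definition}[MacDonald Codes]\label{def:macdonald}
Let $W\le\Fq^k$ have dimension $m<k$. We write $u_m$ for the uniform law on the $\gv{k}-\gv{m}$ points outside $W$. For an integer $a\ge1$, let $\cM_{a,m}$ be the code whose generator matrix $\bG_{a,m}$ has $a$ columns for each point outside $W$ and $a-1$ columns for each point of $W$. Its length is $a\gv{k}-\gv{m}$. The code $\cM_{1,m}$ is the \emph{MacDonald code}.
\end{definition}

Different choices of $W$ are related by a change of basis, so they give the same recovery-time distribution.

\subsection{Mixed Samples and Log-Concavity}

For the induction we work with vectors, including the zero vector, and allow some samples to be uniform. Let $V$ be an $\Fq$-space of dimension $d\ge0$. A \emph{uniform vector} is uniform on all of $V$. For a law $\pi$ on $V$ and $0\le t\le T$, define
\[
A_{t,T}(\pi)\triangleq\Pr\bigl(\text{$t$ samples from $\pi$ and $T-t$ uniform vectors span $V$}\bigr),
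\]
where all $T$ vectors are independent. This is a homogeneous polynomial of degree $t$ in the values of $\pi$, with nonnegative coefficients. We may therefore evaluate it at any nonnegative function on $V$. For $t=0$ it equals
\[
F(d,T)\triangleq\prod_{i=0}^{d-1}(1-q^{i-T}),
\]
and for $d,T\ge1$ we have
\begin{equation}\label{eq:F}
F(d,T)=(1-q^{d-1-T})F(d-1,T)=(1-q^{-T})F(d-1,T-1).
\end{equation}
We also use the notation
\[
B_{t,T}(\pi)\triangleq\frac{A_{t,T}(\pi)}{F(d,T)}\quad(T\ge d),\qquad
\sigma(\pi)\triangleq1-q^d\pi(0),\qquad
\eps\triangleq\frac1{q^T-1}\quad(T\ge1).
\]
In $B$ and $\sigma$, the dimension is always that of the space carrying the law.

For $x\in V$, let $\pi/x$ be the image of $\pi$ in $V/\langle x\rangle$, so that $\pi/0=\pi$. For $t<T$, conditioning on one sample gives
\begin{equation}\label{eq:condition}
A_{t+1,T}(\pi)=\sum_{x\in V}\pi(x)A_{t,T-1}(\pi/x),\qquad
A_{t,T}(\pi)=q^{-d}\sum_{x\in V}A_{t,T-1}(\pi/x).
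\end{equation}
For $T\ge d\ge1$, the first identity and~\eqref{eq:F} yield $A_{1,T}(\pi)=(1-q^{d-T}\pi(0))F(d-1,T-1)$. Equivalently,
\begin{equation}\label{eq:B1}
B_{1,T}(\pi)=1+\eps\,\sigma(\pi).
\end{equation}

Our main external tool is the following theorem of Anari, Oveis Gharan, and Vinzant; see also~\cite{BH20}. A nonnegative function $g$ is \emph{log-concave} if $g(\theta v+(1-\theta)v')\ge g(v)^\theta g(v')^{1-\theta}$ for $0<\theta<1$.

\begin{theorem}[\cite{AOV21}]\label{thm:AOV}
Let $g(z)=\sum_{J}\prod_{i\in J}z_i$, where $J$ ranges over the bases of a matroid. Then $g$, and every polynomial obtained from $g$ by repeated differentiation along nonnegative vectors, is log-concave on the nonnegative orthant.
\end{theorem}

The next lemma is a standard consequence. The case $t=T$ of part (i) is contained in~\cite[Theorem~5.1]{Kov26}.

\begin{lemma}\label{lem:lc}
Let $0\le j\le\min\{d,T\}$, and let $R_t=R_t(\pi)$ be the probability that $t$ samples from $\pi$ and $T-t$ uniform vectors have rank at least $j$.
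\begin{enumerate}
\item[(i)] Each $R_t$ is a log-concave function of $\pi$.
\item[(ii)] We have $R_t^2\ge R_{t-1}R_{t+1}$ for $0<t<T$, and $R_{t+1}\le(R_1/R_0)R_t$ for $0\le t<T$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $P(z)=\sum z_{x_1}\cdots z_{x_T}$, summed over the tuples in $V^T$ of rank at least $j$. Take $L\ge T$ labeled copies of every vector of $V$. Their $T$-subsets of rank at least $j$ are the bases of a matroid, obtained by truncating the vector matroid to rank $j$ and then elongating it to rank $T$. In its basis polynomial, substitute $z_x/L$ for every copy of $x$. As $L\to\infty$, the result converges coefficientwise to $P/T!$. Hence $P$ and its derivatives along nonnegative vectors are log-concave. Up to a positive constant, $R_t$ is the $(T-t)$-th derivative of $P$ along the uniform law $u$ on $V$. This proves (i).

For (ii), differentiate $P$ along $\pi$ a total of $t-1$ times and along $u$ a total of $T-t-1$ times. After scaling, we obtain a log-concave quadratic form whose bilinear form $Q$ satisfies $Q(u,u)=R_{t-1}$, $Q(u,\pi)=R_t$, and $Q(\pi,\pi)=R_{t+1}$. We may assume $R_{t-1}R_{t+1}>0$. The quadratic form equals $1$ at $u/\sqrt{R_{t-1}}$ and at $\pi/\sqrt{R_{t+1}}$, so it is at least $1$ at their midpoint. This says that $R_t^2\ge R_{t-1}R_{t+1}$. Finally, $R_0>0$, and $R_t=0$ implies $R_{t+1}=0$ because $u$ has full support. The last inequality follows.
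\end{IEEEproof}

\subsection{Comparing a Law with Its Quotient}

We now bound the spanning probability of a law in terms of a single quotient. The first step is to average along the direction being factored out.

\begin{lemma}\label{lem:average}
Let $T\ge d\ge1$ and $0\le t<T$. Let $\pi$ be a law on $V$, let $p\ne0$, and put $\rho=\pi/p$. If $\Delta\triangleq\sigma(\rho)-\sigma(\pi)\ge0$, then
\[
B_{t+1,T}(\pi)\le B_{t+1,T}(\rho)-(t+1)\,\eps\Delta\,B_{t,T-1}(\rho).
\]
\end{lemma}

\begin{IEEEproof}
Write $V=V'\times\Fq$ with $p=(0,1)$. The maps $(x,z)\mapsto(x,z+h(x))$, where $h$ is a linear functional on $V'$, form a group that preserves $A_{t+1,T}$. Let $\bar\pi$ be the average of $\pi$ over this group. By Lemma~\ref{lem:lc}(i), $A_{t+1,T}(\pi)\le A_{t+1,T}(\bar\pi)$.

We have $\bar\pi(x,z)=\rho(x)/q$ for $x\ne0$, and $\bar\pi(0,0)=\pi(0)$. Let $\delta_0$ be the unit mass at $0\in V'$. Then, for every $h$ and every $x\in V'$,
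\[
\bar\pi(x,h(x))=\frac1q(\rho+\zeta\delta_0)(x),\qquad
\zeta\triangleq q\pi(0)-\rho(0)=q^{1-d}\Delta .
\]
Likewise, the uniform law on $V$ gives the vector $(x,h(x))$ mass $q^{-1}\cdot q^{-(d-1)}$. A family whose projection spans $V'$ fails to span $V$ exactly when it lies on the graph of some $h$, and this $h$ is unique. Summing over the $q^{d-1}$ functionals gives
\[
A_{t+1,T}(\bar\pi)=A_{t+1,T}(\rho)-q^{d-1-T}A_{t+1,T}(\rho+\zeta\delta_0).
\]
Expand the last polynomial in $\zeta\ge0$. Its constant and linear terms are $A_{t+1,T}(\rho)+(t+1)\zeta A_{t,T-1}(\rho)$, and all other terms are nonnegative. Therefore
\[
A_{t+1,T}(\pi)\le(1-q^{d-1-T})A_{t+1,T}(\rho)-(t+1)q^{-T}\Delta\,A_{t,T-1}(\rho).
\]
Dividing by $F(d,T)$ and using both identities in~\eqref{eq:F} proves the lemma.
\end{IEEEproof}

The second step bounds the effect of one additional sample in the quotient. Its proof uses only Lemma~\ref{lem:lc} and is given in Appendix~\ref{app:step}.

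\begin{lemma}\label{lem:step}
Let $\rho$ be a law on a space of dimension $e\ge1$, with $s\triangleq\sigma(\rho)\ge0$. Let $T\ge e+1$ and $0\le t<T$, and suppose that $B_{t+1,T}(\rho)\ge1$. Then there is a number $w$ with $(1-1/q)q^{T-1}\eps\le w\le1/q$ such that
\begin{equation}\label{eq:step}
B_{t+1,T}(\rho)\le(1+\eps s)\Bigl(1+w\bigl(B_{t,T-1}(\rho)-1\bigr)\Bigr)+\frac{q-1}{2q-1}\,t\eps s .
\end{equation}
\end{lemma}

When the nonzero multiples of $p$ are sufficiently less likely than the zero vector, the term subtracted in Lemma~\ref{lem:average} absorbs the last term of~\eqref{eq:step}.

\begin{lemma}\label{lem:light}
Let $T\ge d\ge2$ and $0\le t<T$. Let $\pi$ be a law on $V$ with $\sigma(\pi)>0$, and let $p\ne0$ satisfy
\begin{equation}\label{eq:light}
\sigma(\pi/p)-\sigma(\pi)\ge(1-1/q)\,\sigma(\pi).
\end{equation}
If $b\ge1$ and $B_{t,T-1}(\pi/p)<b$, then
\[
B_{t+1,T}(\pi)<1+\eps\,\sigma(\pi)+\frac{1+\eps}{q}(b-1).
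\]
\end{lemma}

\begin{IEEEproof}
Put $\rho=\pi/p$, $s=\sigma(\rho)$, $\Delta=s-\sigma(\pi)$, and $\beta=B_{t,T-1}(\rho)$. If $B_{t+1,T}(\rho)<1$, then $B_{t+1,T}(\pi)<1$ by Lemma~\ref{lem:average}, and we are done. Otherwise Lemma~\ref{lem:step} applies. Condition~\eqref{eq:light} is equivalent to $\frac{q-1}{2q-1}s\le\Delta$, so the two lemmas give
\begin{align*}
B_{t+1,T}(\pi)&\le(1+\eps s)\bigl(1+w(\beta-1)\bigr)+t\eps\Delta-(t+1)\eps\Delta\beta\\
&=1+\eps\,\sigma(\pi)+\gamma(\beta-1),
\end{align*}
where $\gamma\triangleq(1+\eps s)w-(t+1)\eps\Delta$. Since $s\le1$, we have $\gamma\le(1+\eps)/q$. Moreover, $\rho(0)\ge\pi(0)$ gives
\[
\Delta\le(1-1/q)q^d\pi(0)<1-1/q .
\]
As $q^{T-1}\ge T\ge t+1$, it follows that $w>(t+1)\eps\Delta$, so $\gamma>0$. Hence $\gamma(\beta-1)<\gamma(b-1)\le\frac{1+\eps}{q}(b-1)$.
\end{IEEEproof}

\section{Coverage Depth Problem of MacDonald Codes}\label{sec:macdonald}

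In this section we solve Problem~\ref{prob:support} for $n=\gv{k}-\gv{m}$. A quotient of a law with small support can have full support. We therefore place the support constraint in a larger family of constraints, which records how far the weights fall below an integer level $a$.

\subsection{Admissible and Standard Weights}

A \emph{weight} on $V$ is a function $\mu:V\to\mathbb{R}_{\ge0}$ with $\mu(cx)=\mu(x)$ for all $c\in\Fq^*$. We write $|\mu|=\sum_x\mu(x)$ and call $\mu/|\mu|$ the \emph{law of $\mu$}. The weight $\mu/x$ on $V/\langle x\rangle$ is obtained by summing $\mu$ over cosets.

\begin{definition}[Admissible Weights]\label{def:admissible}
Let $a\ge1$ and $0\le m\le d$ be integers with $N\triangleq aq^d-q^m>0$. A weight $\mu$ on $V$ is \emph{$(a,m)$-admissible} if
\begin{enumerate}
\item[(A1)] $\mu(0)$ is an integer and $\mu(0)\ge a-1$;
\item[(A2)] $\sum_{x\in V}\lceil\mu(x)\rceil\le N$;
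\item[(A3)] some value of $\mu$ is a positive integer.
\end{enumerate}
An \emph{$(a,m)$-standard} weight is one of the form $\mu_0=a-\bone_W$, where $W\le V$ has dimension $m$. Its law is denoted by $\pi_0$.
\end{definition}

Standard weights are admissible, with $|\mu_0|=N$ and $\sigma(\pi_0)=(q^d-q^m)/N\ge0$. Their quotients are easy to describe. If $x\notin W$, then $\mu_0/x$ is $(qa,m)$-standard. If $x\in W\setminus\{0\}$, then $\mu_0/x$ is $q$ times an $(a,m-1)$-standard weight.

\begin{lemma}\label{lem:standard}
Let $T\ge d\ge1$ and $0\le t<T$. Then
\begin{equation}\label{eq:std0}
B_{t+1,T}(\pi_0)\ge1+\eps\,\sigma(\pi_0)\ge1 .
\end{equation}
Suppose also that $m<d$, and put $y^*=A_{t,T-1}(\pi_0/x)$ and $b^*=B_{t,T-1}(\pi_0/x)$ for any $x\notin W$. Then $b^*\ge1$, $y^*\ge A_{t,T}(\pi_0)$, and
\begin{align}
B_{t+1,T}(\pi_0)&\ge1+\eps\,\sigma(\pi_0)+\frac{1+\eps}{q}(b^*-1),\label{eq:std1}\\
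A_{t+1,T}(\pi_0)&=y^*-\frac{(a-1)q^d}{N}\bigl(y^*-A_{t,T}(\pi_0)\bigr).\label{eq:std2}
\end{align}
\end{lemma}

\begin{IEEEproof}
We show by induction on $t$ that $A_{t,T}\ge A_{0,T}$ for the law of every standard weight and every $T\ge t$. This is trivial if $t=0$, $d=0$, or $T<d$. By~\eqref{eq:condition},
\begin{equation}\label{eq:std-diff}
A_{t+1,T}(\pi_0)-A_{1,T}(\pi_0)=\sum_{x\in V}\pi_0(x)\bigl(A_{t,T-1}(\pi_0/x)-A_{0,T-1}(\pi_0/x)\bigr).
\end{equation}
Every summand is nonnegative by induction. Together with~\eqref{eq:B1}, this proves~\eqref{eq:std0} and completes the induction. In particular, $b^*\ge1$.

Let $m<d$. Then $\pi_0(V\setminus W)\ge1-q^{m-d}\ge1/q$. Keeping only the terms with $x\notin W$ in~\eqref{eq:std-diff}, and using $F(d-1,T-1)/F(d,T)=1+\eps$, gives~\eqref{eq:std1}. Writing $\mu_0=(a-1)+\bone_{V\setminus W}$ in~\eqref{eq:condition} gives
\[
NA_{t+1,T}(\pi_0)=(a-1)q^dA_{t,T}(\pi_0)+(q^d-q^m)y^*,
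\]
which is~\eqref{eq:std2}.

Finally, $y^*$ and $A_{t,T}(\pi_0)$ are spanning probabilities that differ only in one sample. That sample is uniform on $V\setminus W$ in the first and uniform on $V$ in the second. It matters only when the other samples span a hyperplane $H$. Since $|H\setminus W|\le q^{d-1}-q^{m-1}=|V\setminus W|/q$, the first choice avoids $H$ with probability at least $1-1/q$. The second avoids $H$ with probability exactly $1-1/q$. Thus $y^*\ge A_{t,T}(\pi_0)$.
\end{IEEEproof}

\subsection{Optimality of Standard Weights}

All our optimality results are derived from the following comparison.

\begin{proposition}\label{prop:compare}
Let $\pi$ be the law of an $(a,m)$-admissible weight $\mu$ on $V$, and let $\pi_0$ be the law of an $(a,m)$-standard weight. For all $T\ge d$ and $0\le t\le T$,
\begin{equation}\label{eq:compare}
A_{t,T}(\pi)\le A_{t,T}(\pi_0).
\end{equation}
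\end{proposition}

\begin{IEEEproof}
We use induction on $t$, simultaneously for all $d$, $a$, $m$, and $T$. The cases $t=0$ and $d=0$ are trivial. Assume the statement for $t$, and let $d\ge1$ and $t<T$. The admissible weights form a finite union of compact boxes, none of which contains the zero function. We may therefore assume that $\mu$ maximizes $A_{t+1,T}(\pi)$ among them.

If $\sigma(\pi)\le0$, then Lemma~\ref{lem:lc}(ii), \eqref{eq:B1}, and~\eqref{eq:std0} give
\[
B_{t+1,T}(\pi)\le B_{1,T}(\pi)^{t+1}\le1\le B_{t+1,T}(\pi_0).
\]
So suppose that $\sigma(\pi)>0$. Then $q^d\mu(0)<|\mu|\le aq^d-q^m$. By (A1), this forces $\mu(0)=a-1$ and $m<d$. Consequently,
\begin{equation}\label{eq:sigma}
\sigma(\pi)=\frac{|\mu|-(a-1)q^d}{|\mu|}\le\min\Bigl\{\sigma(\pi_0),\ \frac{q^d}{|\mu|}\Bigr\}.
\end{equation}
Put $A=A_{t+1,T}(\pi)$ and $y(x)=A_{t,T-1}(\pi/x)$, and let $y^*$ and $b^*$ be as in Lemma~\ref{lem:standard}. We establish three facts about $y(x)$. Each concerns only nonzero vectors, because $\mu(0)=a-1$.

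\medskip\noindent
\emph{Fact 1: If $\mu(x)$ is an integer and $\mu(x)\ge a$, then $y(x)\le y^*$.}
The weight $\mu/x$ takes the integer value $a-1+(q-1)\mu(x)\ge qa-1$ at zero. The ceiling function is subadditive, so the rounded values of $\mu/x$ sum to at most $N=(qa)q^{d-1}-q^m$. Hence $\mu/x$ is $(qa,m)$-admissible, and the induction hypothesis applies.

\medskip\noindent
\emph{Fact 2: If $\mu(x)\le a-2$, then $y(x)\ge y^*$.}
Here $d\ge2$, since for $d=1$ the condition $\sigma(\pi)>0$ means $\mu(x)>\mu(0)$. By~\eqref{eq:sigma},
\[
\sigma(\pi/x)-\sigma(\pi)=\frac{q^{d-1}(q-1)\bigl(\mu(0)-\mu(x)\bigr)}{|\mu|}
\ge\Bigl(1-\frac1q\Bigr)\frac{q^d}{|\mu|}\ge\Bigl(1-\frac1q\Bigr)\sigma(\pi).
\]
Suppose that $y(x)<y^*$. Then Lemma~\ref{lem:light} applies with $b=b^*$. Combined with~\eqref{eq:sigma} and~\eqref{eq:std1}, it gives $B_{t+1,T}(\pi)<B_{t+1,T}(\pi_0)$. This contradicts the maximality of $\mu$.

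\medskip\noindent
\emph{Fact 3: If $\mu(x)$ is not an integer, then $y(x)=A$.}
Add a real number $\eta$ to the weight of each nonzero multiple of $x$. For small $|\eta|$, the new weight is admissible. The derivative of the objective at $\eta=0$ is $(t+1)(q-1)(y(x)-A)/|\mu|$, and it vanishes by maximality.

\medskip
Define $\tilde\mu(x)=a-1$ if $\mu(x)$ is a noninteger greater than $a-2$, and $\tilde\mu(x)=\mu(x)$ otherwise. Then $0\le\tilde\mu\le\lceil\mu\rceil$, so $K\triangleq|\tilde\mu|$ satisfies $0<K\le N$ by (A2) and (A3). By Fact 3 and~\eqref{eq:condition},
\[
\sum_x\tilde\mu(x)\bigl(y(x)-A\bigr)=\sum_x\mu(x)\bigl(y(x)-A\bigr)=0 .
\]
Whenever $\tilde\mu(x)\ne a-1$, either Fact 1 or Fact 2 applies. Thus $(\tilde\mu(x)-a+1)(y(x)-y^*)\le0$ for every $x$. Using~\eqref{eq:condition} and then the induction hypothesis for $\mu$ itself, we obtain
\begin{align}
KA&=(a-1)q^dA_{t,T}(\pi)+\sum_x\bigl(\tilde\mu(x)-a+1\bigr)y(x)\nonumber\\
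&\le(a-1)q^dA_{t,T}(\pi_0)+\bigl(K-(a-1)q^d\bigr)y^*.\label{eq:key}
\end{align}
Since $K\le N$ and $y^*\ge A_{t,T}(\pi_0)$, it follows from~\eqref{eq:std2} that
\[
A\le y^*-\frac{(a-1)q^d}{K}\bigl(y^*-A_{t,T}(\pi_0)\bigr)\le A_{t+1,T}(\pi_0).
\]
This completes the induction.
\end{IEEEproof}

Next, we determine when the comparison is tight.

\begin{proposition}\label{prop:equality}
In Proposition~\ref{prop:compare}, suppose that $d\ge2$, $m<d$, and $t\ge\min\{3,d\}$. Then equality holds in~\eqref{eq:compare} if and only if $\mu$ is $(a,m)$-standard.
\end{proposition}

\begin{IEEEproof}
Standard weights give equality. Call an admissible weight \emph{tight at $(t,T)$} if equality holds in~\eqref{eq:compare}. A weight that is tight at $(t+1,T)$ is a maximizer. If it also has $\sigma(\pi)>0$, then the preceding proof applies to it, and~\eqref{eq:key} is an equality. This has two consequences:
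\begin{enumerate}
\item[(E1)] if $a\ge2$, then $\mu$ is tight at $(t,T)$;
\item[(E2)] if $\mu(x)$ is an integer and $\mu(x)\ge a$, then $\mu/x$ is tight at $(t,T-1)$.
\end{enumerate}

\medskip\noindent
\emph{Claim: Let $a\ge2$, $d\ge1$, and $0\le m\le d$. If $\mu$ is tight at $(t,T)$ for some $t\ge\min\{2,d\}$, then $\mu(0)=a-1$, $|\mu|=N$, and all values of $\mu$ lie in $\{a-1,a\}$.}

We first check that $\mu$ is tight at $(i,T)$ for every $i\le t$. If $\sigma(\pi)>0$, this follows from (E1). If $\sigma(\pi)\le0$, then Lemma~\ref{lem:lc}(ii) and~\eqref{eq:std0} give
\[
1\ge B_{1,T}(\pi)\ge\dots\ge B_{t,T}(\pi)=B_{t,T}(\pi_0)\ge1+\eps\,\sigma(\pi_0)\ge1 .
\]
All these terms equal $1$. Thus $m=d$, the law $\pi_0$ is uniform, and $B_{i,T}(\pi_0)=1$ as well.

Tightness at $(1,T)$ gives $\sigma(\pi)=\sigma(\pi_0)\ge0$. Since $\mu(0)\ge a$ would make $\sigma(\pi)$ negative, we have $\mu(0)=a-1>0$, and hence $|\mu|=N$. By (A2), $\mu$ is integer-valued. For $d=1$, the values $\mu(0)$ and $|\mu|$ determine $\mu$, so $\mu=\mu_0$. For $d\ge2$, we have
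\[
A_{2,T}(\pi)=\sum_{j=0}^2p_jF(d-j,T-2),
\]
where $p_j$ is the probability that two samples from $\pi$ have rank $j$. Here
\[
p_0=\pi(0)^2,\qquad p_2=(1-\pi(0))^2-(q-1)\sum_{x\ne0}\pi(x)^2,
\]
and $F(d-2,T-2)>F(d-1,T-2)$. Tightness at $(2,T)$ therefore gives $\sum_x\mu(x)^2=\sum_x\mu_0(x)^2$. Together with $|\mu|=|\mu_0|$, this yields $\sum_x(\mu(x)-a)(\mu(x)-a+1)=0$. Every summand is nonnegative, which proves the claim.

\medskip
Now let $\mu$ be tight under the hypotheses of the proposition, with any $a\ge1$. Since $m<d$, we have $B_{t,T}(\pi)>1$ by~\eqref{eq:std0}. Hence $\sigma(\pi)>0$ and $\mu(0)=a-1$. Some value $\mu(x)$ is an integer that is at least $a$. This follows from (A3) if $a=1$, and from the claim if $a\ge2$.

For every such $x$, (E2) allows us to apply the claim to $\mu/x$. It gives $|\mu|=N$, so $\mu$ is integer-valued. It also gives $(\mu/x)(0)=qa-1$, so $\mu(x)=a$. Thus $\phi\triangleq a-\mu$ takes nonnegative integer values, has total $q^m$, and satisfies $\phi(0)=1$. Finally, the claim shows that whenever $\phi(x)=0$, the sum of $\phi$ over each coset of $\langle x\rangle$ is at most $1$.

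It follows that $\phi$ is the indicator of a set $W'$ of size $q^m$. If $v,v'\in W'$ and $x=v-v'\notin W'$, then $v$ and $v'$ are distinct and lie in one coset of $\langle x\rangle$, which is impossible. So $W'$ is closed under subtraction. It is also closed under scalar multiplication, and is therefore a subspace.
\end{IEEEproof}

\subsection{Optimality of MacDonald Codes for Every Number of Reads}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $q$ be a prime power, $k\ge2$, $0\le m<k$, and $c=k-m$. Let $\pi$ be any probability law on $\PP$ whose support has at most $\gv{k}-\gv{m}$ points. Then, for every integer $T\ge k$,
\begin{equation}\label{eq:main}
\Pr(\tau_\pi\le T)\le\Pr(\tau_{u_m}\le T)
=\Biggl(\prod_{i=c}^{k-1}(1-q^{i-T})\Biggr)\sum_{j=0}^{c}(-1)^jq^{\binom j2}\qbin{c}{j}\left(\frac{\gv{c-j}}{\gv{c}}\right)^{T}.
\end{equation}
For each such $T$, equality holds if and only if $\pi$ is uniform on the points outside an $m$-dimensional subspace. In particular, $E(\pi)\ge E(u_m)$, with the same condition for equality.
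\end{theorem}

\begin{IEEEproof}
Define a weight on $\Fq^k$ by $\mu(0)=0$ and $\mu(x)=\pi(\langle x\rangle)/\max\pi$ for $x\ne0$. Its values lie in $[0,1]$, the value $1$ is attained, and at most $q^k-q^m$ values are nonzero. Thus $\mu$ is $(1,m)$-admissible. Moreover, $A_{T,T}(\mu/|\mu|)=\Pr(\tau_\pi\le T)$, and $\mu$ is standard exactly when $\pi$ is uniform outside an $m$-dimensional subspace. The inequality and its equality case follow from Propositions~\ref{prop:compare} and~\ref{prop:equality}. Summing over $T$ gives the statement about $E(\pi)$.

It remains to evaluate the bound. Write $\Fq^k=\Fq^c\times W$. A uniform element of $\Fq^k\setminus W$ consists of a uniform nonzero vector of $\Fq^c$ and an independent uniform vector of $W$. By M\"obius inversion on the subspaces of $\Fq^c$, the first $c$ rows of the $k\times T$ sample matrix are linearly independent with probability equal to the sum in~\eqref{eq:main}. The other $m$ rows are independent and uniform, and they contribute the product.
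\end{IEEEproof}

\begin{corollary}\label{cor:length}
Every $k$-dimensional linear code $\cC$ over $\Fq$ of length at most $\gv{k}-\gv{m}$ satisfies
\[
\Pr(\tau(\cC)\le T)\le\Pr(\tau(\cM_{1,m})\le T)\qquad\text{for all }T.
\]
Moreover, $\E[\cC]=\E[\cM_{1,m}]$ only if $\cC$ is equivalent to $\cM_{1,m}$.
\end{corollary}

\begin{IEEEproof}
If there are zero columns, deleting them makes the recovery time stochastically smaller and strictly decreases its mean. Apply Theorem~\ref{thm:main} to the law of the remaining columns. Equality requires $\gv{k}-\gv{m}$ distinct points, so each of them occurs once.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:main} gives $\E[f(\tau_\pi)]\ge\E[f(\tau_{u_m})]$ for every nonnegative nondecreasing $f$. For instance, suppose that $M$ containers hold identical pools and are read in parallel, as in the distributed model of~\cite{KEWD26}. The number of rounds is then distributed as $\lceil\tau_\pi/M\rceil$, so $u_m$ remains optimal under the same support constraint.
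\end{remark}

\section{Coverage Depth Problem of Longer Codes and Dual Codes}\label{sec:longer}

The weights with $a\ge2$ were introduced for the induction, but they also describe codes longer than the simplex code. Throughout this section, sampling is uniform and
\[
n=a\gv{k}-\gv{m},\qquad a\ge1,\quad k\ge2,\quad 0\le m<k,\quad c=k-m .
\]
Zero columns and repeated columns are allowed. For a matrix $\bG$, let $I_j(\bG)$ be the number of $j$-sets of coordinates whose columns are linearly independent.

\subsection{Codes of Dimension $k$}

\begin{theorem}\label{thm:replicated}
Let $\cC$ be an $[n,k]_q$ code with generator matrix $\bG$.
\begin{enumerate}
\item[(i)] We have $\E[\cC]\ge\E[\cM_{a,m}]$, and
\begin{equation}\label{eq:value}
\E[\cM_{a,m}]=\sum_{\substack{0\le i\le c,\ 0\le l\le m\\ i+l\ge1}}
\frac{(-1)^{i+l-1}\,q^{\binom{i+l}{2}+(c-i)l}\,\qbin{c}{i}\qbin{m}{l}\;n}{n-a\gv{k-i-l}+\gv{m-l}} .
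\end{equation}
\item[(ii)] Erase each coordinate independently with a fixed probability in $(0,1)$. The probability that the remaining coordinates determine the message is no larger for $\cC$ than for $\cM_{a,m}$.
\item[(iii)] We have $I_j(\bG)\le I_j(\bG_{a,m})$ for $0\le j\le k$.
\end{enumerate}
Equality holds in (i), in (ii), or in (iii) with $j=k$, if and only if $\cC$ is equivalent to $\cM_{a,m}$.
\end{theorem}

\begin{IEEEproof}
For $x\ne0$, let $\mu(x)$ be the number of columns of $\bG$ that are nonzero multiples of $x$. Put $\mu(0)=a-1+(q-1)z$, where $z$ is the number of zero columns. Then
\[
|\mu|=(q-1)n+a-1=aq^k-q^m,
\]
so $\mu$ is $(a,m)$-admissible. It is standard exactly when $\cC$ is equivalent to $\cM_{a,m}$. Let $\pi$ be its law, and put $\theta=(q-1)n/|\mu|$, which does not depend on $\cC$. Up to a nonzero scalar, a sample from $\pi$ is a uniform column of $\bG$ with probability $\theta$, and is the zero vector otherwise.

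Each quantity in the theorem can now be expressed through $A_{t,T}(\pi)$. First, by Wald's identity,
\[
\E[\cC]=\theta\sum_{T\ge0}\bigl(1-A_{T,T}(\pi)\bigr).
\]
Second, take a Poisson number of samples with mean $\xi>0$. Each coordinate is then missed independently with probability $\exp(-\xi\theta/n)$, which takes every value in $(0,1)$ as $\xi$ varies. The recovery probability is
\[
\exp(-\xi)\sum_{T\ge0}\frac{\xi^T}{T!}A_{T,T}(\pi).
\]
Third, $k$ vectors span $\Fq^k$ only if they are linearly independent, so
\[
A_{j,k}(\pi)=j!\,I_j(\bG)\,(\theta/n)^j\,F(k-j,k-j).
\]
Since $A_{T,T}(\pi)=0$ for $T<k$, the inequalities and their equality cases follow from Propositions~\ref{prop:compare} and~\ref{prop:equality}.

For~\eqref{eq:value}, we use the formula~\cite[Corollary~II.4]{KEWD26}
\[
\E[\cC]=\sum_{U\lneq\Fq^k}(-1)^{\operatorname{codim}U-1}q^{\binom{\operatorname{codim}U}{2}}\frac{n}{n-n_U},
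\]
where $n_U$ is the number of columns lying in $U$. There are $q^{(c-i)l}\qbin{c}{i}\qbin{m}{l}$ subspaces $U$ with $\dim(U\cap W)=m-l$ and $\dim((U+W)/W)=c-i$. Each has codimension $i+l$ and contains $a\gv{k-i-l}-\gv{m-l}$ columns of $\bG_{a,m}$.
\end{IEEEproof}

\begin{example}
Let $q=2$ and $k=4$. By Theorem~\ref{thm:main} and~\eqref{eq:value}, the minimum of $E(\pi)$ under each strand budget is as follows, to three decimal places. The bound of~\cite[Theorem~IV.3]{KEWD26} is $5.196$ in all four cases.
\begin{center}
\upshape
\begin{tabular}{lcccc}
\toprule
Number of distinct strands allowed & $15$ & $14$ & $12$ & $8$\\
\midrule
Dimension $m$ of the omitted subspace & $0$ & $1$ & $2$ & $3$\\
Minimum expected number of reads & $5.196$ & $5.259$ & $5.361$ & $5.476$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

The columns of $\bG_{1,m}$ form a Bose--Burton geometry. We thus obtain the following case of the conjecture in~\cite[Section~7.3]{PWW25}. For sets of vectors and $m=k-1$, it is due to~\cite[Theorem~5]{EIL25}.

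\begin{corollary}\label{cor:bases}
Among all $\Fq$-representable matroids of rank $k$ with $\gv{k}-\gv{m}$ elements, the Bose--Burton geometry is, up to isomorphism, the unique one with the most bases. For $q=2$, the same holds among all matroids of this rank and size with no $U_{2,4}$-minor.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:replicated}(iii) with $a=1$ and $j=k$. By Tutte's theorem (see~\cite{Oxl11}), a matroid has no $U_{2,4}$-minor if and only if it is binary.
\end{IEEEproof}

\subsection{Codes of Redundancy $k$}

Part (iii) of Theorem~\ref{thm:replicated} also yields optimal codes of high rate. We use the duality applied to Hamming codes in~\cite{BRY26,GGBYR26}.

\begin{theorem}\label{thm:dual}
Suppose that $n>k$. Every $[n,n-k]_q$ code $\cC$ satisfies
\[
\Pr(\tau(\cC)\le T)\le\Pr\bigl(\tau(\cM_{a,m}^\perp)\le T\bigr)\qquad\text{for all }T.
\]
Moreover, $\E[\cC]\ge\E[\cM_{a,m}^\perp]$, with equality if and only if $\cC$ is equivalent to $\cM_{a,m}^\perp$.
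\end{theorem}

\begin{IEEEproof}
Let $\bH$ be a $k\times n$ parity-check matrix of $\cC$. A set $J$ of coordinates determines the message exactly when no nonzero codeword vanishes on $J$. This holds exactly when the columns of $\bH$ outside $J$ are linearly independent.

Let $J_T$ be the set of coordinates seen in $T$ reads. Its distribution does not depend on the code, and it is uniform once its size is given. Hence
\[
\Pr(\tau(\cC)\le T)=\sum_{j=0}^{k}\Pr(|J_T|=n-j)\,\frac{I_j(\bH)}{\binom nj}.
\]
The inequalities follow by applying Theorem~\ref{thm:replicated}(iii) to $\cC^\perp$. If the expectations are equal, then so are the probabilities for $T=n-k$. This gives $I_k(\bH)=I_k(\bG_{a,m})$, so $\cC^\perp$ is equivalent to $\cM_{a,m}$.
\end{IEEEproof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

The optimality of the simplex code is the first of $k$ sharp statements, one for each strand budget $\gv{k}-\gv{m}$. Within each budget, no other linear code and no other choice of concentrations improves on the uniformly sampled MacDonald code, whatever the number of reads. The same induction identifies the linear codes of minimum coverage depth with length $a\gv{k}-\gv{m}$ and dimension or redundancy $k$. We leave three questions open.

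\begin{enumerate}
\item \emph{Other budgets.}
Solve Problem~\ref{prob:support} when $n<\gv{k}$ is not of the form $\gv{k}-\gv{m}$. For such $n$, Theorem~\ref{thm:main} gives an upper bound that is not attained.

\item \emph{A fixed number of reads for longer codes.}
For $a\ge2$ and $m\ge1$, Theorem~\ref{thm:replicated} covers the expectation and a Poisson number of reads. Its proof adds mass at the zero vector, so it does not show that $\cM_{a,m}$ is optimal for each fixed number of reads. Is this stronger statement true?

\item \emph{Nonrepresentable matroids.}
For $q\ge3$, the conjecture of~\cite{PWW25} also covers matroids that are not $\Fq$-representable. Our argument draws uniform vectors from an ambient space and does not apply to them.
\end{enumerate}

\appendices

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{IEEEproof}
Put $X_i=B_{i,T}(\rho)$, $Y_i=B_{i,T-1}(\rho)$, and $r=1+\eps s$. By~\eqref{eq:B1} and Lemma~\ref{lem:lc}(ii),
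\[
X_0=Y_0=1,\qquad X_1=r,\qquad Y_1=1+\frac{s}{q^{T-1}-1},\qquad X_{i+1}\le rX_i .
\]
Since $0\le s\le1$, we have $1\le r\le(1-q^{-T})^{-1}$. Bernoulli's inequality and $T-1\le q^{T-2}$ then give
\begin{equation}\label{eq:r}
r^{T-1}\le\frac1{1-(T-1)q^{-T}}\le\frac{q^2}{q^2-1}.
\end{equation}

For $i\le T-1$, let $R_i$ be the probability that $i$ samples from $\rho$ and $T-1-i$ uniform vectors have rank at least $e-1$. A further uniform vector avoids a given hyperplane with probability $1-1/q$, so
\[
A_{i,T}(\rho)=\frac1qA_{i,T-1}(\rho)+\Bigl(1-\frac1q\Bigr)R_i .
\]
Dividing by $F(e,T)$, we obtain
\begin{equation}\label{eq:split}
X_i=w_1Y_i+Z_i,\qquad w_1\triangleq\frac{F(e,T-1)}{qF(e,T)}=\eps\,(q^{T-1}-q^{e-1}),
\end{equation}
where $Z_i$ is a fixed positive multiple of $R_i$. The number $w_1$ lies in the range required of $w$. From the cases $i=0$ and $i=1$,
\[
Z_0=1-w_1,\qquad Z_1-Z_0=\lambda_1\eps s,\qquad
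\lambda_1\triangleq\frac{q^{e-1}-1}{q^{T-1}-1}\le q^{e-T}.
\]
As $0\le\lambda_1\le1/2\le Z_0$, we have $1\le Z_1/Z_0\le r$. Lemma~\ref{lem:lc}(ii) therefore gives
\begin{equation}\label{eq:increment}
Z_{i+1}-Z_i\le\Bigl(\frac{Z_1}{Z_0}-1\Bigr)Z_i\le\lambda_1\eps s\,r^i\qquad(0\le i\le T-2).
\end{equation}
Summing over $i<t$ and using $X_{t+1}\le rX_t$, we get
\begin{equation}\label{eq:first}
X_{t+1}\le r\bigl(1+w_1(Y_t-1)\bigr)+\lambda_1r^{T-1}\,t\eps s .
\end{equation}
This proves~\eqref{eq:step} with $w=w_1$ whenever $\lambda_1r^{T-1}\le\frac{q-1}{2q-1}$. By~\eqref{eq:r}, that condition holds in the following cases:
\begin{itemize}
\item $e=1$, where $\lambda_1=0$;
\item $q\ge3$, where $\lambda_1r^{T-1}\le\frac{q}{q^2-1}\le\frac38<\frac25\le\frac{q-1}{2q-1}$;
\item $q=2$ and $T\ge e+2$, where $\lambda_1r^{T-1}\le\frac14\cdot\frac43=\frac13$.
\end{itemize}

It remains to treat $q=2$, $T=e+1$, and $e\ge2$. Here we expose two uniform vectors. For $i\le e-1$, let $R_i'$ be the probability that $i$ samples from $\rho$ and $e-1-i$ uniform vectors have rank at least $e-2$. From rank $e-1$, one uniform vector completes the span with probability $1/2$, and two do so with probability $3/4$. From rank $e-2$, these probabilities are $0$ and $3/8$. Hence
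\[
A_{i,e+1}(\rho)=\tfrac34A_{i,e}(\rho)+\tfrac38R_i' ,
\]
and so
\begin{equation}\label{eq:split2}
X_i=w_2Y_i+Z_i'\quad(i\le e-1),\qquad w_2\triangleq\tfrac32w_1=\frac{3\cdot2^{e-2}}{2^{e+1}-1}\le\frac12,
\end{equation}
where $Z_i'$ is a fixed positive multiple of $R_i'$. Thus $w_2$ also lies in the required range. We have $Z_0'=1-w_2$ and $Z_1'-Z_0'=\lambda_2\eps s$, where
\begin{equation}\label{eq:lambda2}
0\le\lambda_2\triangleq\frac{3\lambda_1-1}{2}=\frac14-\frac{3}{4(2^e-1)}\le\frac14-\frac\eps2 .
\end{equation}
As in~\eqref{eq:increment}, it follows that
\begin{equation}\label{eq:increment2}
Z_{i+1}'-Z_i'\le\lambda_2\eps s\,r^i\qquad(0\le i\le e-2).
\end{equation}
For $t\le e-1$, this gives~\eqref{eq:first} with $w_2,\lambda_2$ in place of $w_1,\lambda_1$. Since $\lambda_2r^{T-1}\le\frac14\cdot\frac43$, the lemma follows for these $t$.

Finally, let $t=e$. The sequence $X_i$ is positive and log-concave, with $X_0=1$ and $X_{e+1}\ge1$. Hence every $X_i$ is at least $1$. Put $z=X_e/(rX_{e-1})$. Since $X_{e-1}\le r^{e-1}$, \eqref{eq:r} gives $\frac34\le r^{-e}\le z\le1$, and therefore $z^2\le(3z-1)/2$. By log-concavity,
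\[
\frac{X_{e+1}}{r}\le\frac{X_e^2}{rX_{e-1}}=rz^2X_{e-1}\le\frac32X_e-\frac r2X_{e-1}
\le X_{e-1}+\frac32(X_e-X_{e-1})-\frac{\eps s}{2}.
\]
Apply~\eqref{eq:split2} to the first term on the right and~\eqref{eq:split} to the difference. The terms containing $Y_{e-1}$ cancel. Using~\eqref{eq:increment}, \eqref{eq:increment2}, and $\frac32\lambda_1=\lambda_2+\frac12$, we find
\begin{align*}
\frac{X_{e+1}}{r}&\le w_2Y_e+Z_{e-1}'+\frac32(Z_e-Z_{e-1})-\frac{\eps s}{2}\\
&\le1+w_2(Y_e-1)+\eps s\Bigl(e\lambda_2r^{e-1}+\frac{r^{e-1}-1}{2}\Bigr)\\
&\le1+w_2(Y_e-1)+e\,\eps s\,r^{e-1}\Bigl(\lambda_2+\frac\eps2\Bigr).
\end{align*}
The last line uses $r^{e-1}-1\le e\,\eps\,r^{e-1}$. By~\eqref{eq:r} and~\eqref{eq:lambda2}, $r^e(\lambda_2+\eps/2)\le\frac43\cdot\frac14=\frac13$. Multiplying by $r$ therefore gives~\eqref{eq:step} with $w=w_2$.
\end{IEEEproof}

\end{document}
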